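# Stability without rotation stabilization for a control-volume discretization of Biot's equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cell-centered discretization of Biot's equations by Wei and Zhao contains a rotation-jump penalty, on which its stability theory and its preconditioners rest. We ask whether this penalty is needed. We consider clamped boundaries and sufficiently fine quasi-uniform meshes: $h^2$-parallelogram meshes of arbitrary connectivity in 2D, and Cartesian meshes in 3D. In this setting the penalty can be removed. The inf–sup constant then drops to order $h$ on uniform grids, but the displacement still satisfies a mesh-independent Korn inequality. Consequently, the condensed mechanics block is spectrally equivalent to its block diagonal for all penalty parameters $\delta\ge0$, uniformly in $\delta$, $h$ and the Lamé parameters. For $\delta\le1$ the rotation block is equivalent to an explicit nearest-neighbor matrix, which also determines the order of the inf–sup constant. For elasticity with fixed, piecewise constant moduli and a piecewise smooth solution, the unpenalized stress converges at first order. On a two-layer example, every fixed $\delta\in(0,1]$ lowers this order to exactly one half.

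## 1. Introduction

Multipoint stress methods for elasticity and poroelasticity impose stress symmetry through a rotation multiplier and eliminate the stress vertex by vertex [1, 2]. Fu and Zhao [7] introduced a control-volume method of this type with piecewise constant unknowns. Its rotation is attached either to the vertices, as in the recent solver [8], or to the cells. Wei and Zhao [13] extended the cell variant to Biot's equations and added a penalty on the rotation jumps, with a fixed parameter $\delta>0$. The penalty gives a uniform inf–sup estimate. From that estimate they derive well-posedness, the decoupling of displacement and rotation, and all their spectral bounds.

There is good reason to expect trouble at $\delta=0$. On a square grid a checkerboard rotation is invisible to all interior stress unknowns, like the spurious pressure of the $Q_1$–$P_0$ element [3, 9]. Moreover, the unpenalized scheme only compares cellwise rigid motions at facet midpoints. Korn's inequality for discontinuous fields requires more than this [4, 10], and on triangles midpoint continuity admits exact zero-energy modes [6]. The closest earlier work on quadrilaterals is that of Knobloch and Tobiska [11], who studied how the Korn constant of first-order nonconforming elements deteriorates with $h$. The two-point scheme [12] also has cell-centered rotations, but it discretizes a different formulation, and its convergence theory concerns face-orthogonal grids.

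We show that the deterioration is confined to the rotation. Two difficulties arise on general meshes. First, the vertices may have any degree and the mesh lines may bend, so there is no global checkerboard to split off. Second, an $O(h^2)$ deviation from a parallelogram perturbs the energy by as much as the smallest energy that has to be bounded. We overcome the first with an angle balance between neighboring vertices. We overcome the second with a logarithmic test function, an idea borrowed from noncoercive convection–diffusion problems [5].

All results assume clamped boundaries, sufficiently small $h$, and the meshes of [13] with the added requirement of quasi-uniformity. The contributions are the following.

(i) We prove a discrete Korn inequality with no penalty (Theorem 2.3). It also bounds the cell means and the $L^2$ norm of nonconforming fields by their broken strain (Corollary 2.7).

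(ii) We show that the well-posedness, the mechanics-block equivalence and the bounds for the ideal preconditioners in [13] hold uniformly for $\delta\in[0,\infty)$ (Theorem 3.2 and Corollary 3.3).

(iii) For $\delta\le1$ we determine the rotation block and the inf–sup constant up to uniform factors (Theorem 3.4). The constant is of order $(h^2+\delta)^{1/2}$ on uniform grids and of order one on herringbone meshes.

(iv) For elasticity with fixed moduli and piecewise smooth solutions, we prove first-order convergence at $\delta=0$. We also show that the penalty loses half an order at a material interface (Theorems 4.1 and 4.2).

Section 2 recalls the scheme and proves the Korn inequality. Section 3 treats the preconditioners, Section 4 the accuracy, and Section 5 concludes.

## 2. The control-volume discretization and its stability

### 2.1. The model and the discrete scheme

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. Biot's equations are
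$$
\mathcal A(\sigma+\alpha_BpI)=\varepsilon(u),\quad -\operatorname{div}\sigma=f,\quad K^{-1}\mathbf z+\nabla p=0,\quad \partial_t(c_0p+\alpha_B\operatorname{div}u)+\operatorname{div}\mathbf z=f_p,
$$
with $u=0$ and $p=0$ on $\partial\Omega$. Here $c_0\ge0$, the tensor $K$ is bounded, symmetric and uniformly positive definite, and
$$
\mathcal A\tau=\frac{\tau^D}{2\mu}+\frac{\operatorname{tr}\tau}{d(2\mu+d\lambda)}I,\qquad \mu>0,\quad\lambda\ge0,
$$
where $\tau^D$ is the deviatoric part. The moduli are constant until Section 4.

Each macrocell $M$ is cut into $2^d$ corner subcells through an interior point $x_M$. This cuts each macrofacet $e$, with midpoint $x_e$, into primal subfacets $F$.

**Assumption 2.1.** The macrocell mesh is conforming, and all edge lengths lie in $[c_*h,h]$. In 3D the cells are axis-parallel cuboids, cut by their midplanes. In 2D they are convex quadrilaterals with angles in $[\theta_0,\pi-\theta_0]$, and $x_M$ is joined to the edge midpoints. If $\mathbf a,\mathbf b$ are the edge vectors of $M$ leaving a vertex $y$, then
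$$|x_M-y-\tfrac12(\mathbf a+\mathbf b)|\le C_0h^2 .$$

Thus opposite edges of a 2D cell differ by $O(h^2)$. Nothing is assumed about vertex degrees or about the bending of mesh lines. In Sections 2 and 3, constants depend only on $\Omega,c_*,\theta_0,C_0$. We always assume $h\le h_0$, with $h_0$ depending on the same data.

Let $V_h$ consist of the subcellwise constant vector fields whose normal component is continuous across primal subfacets. The stress space $\Sigma_h$ has rows in $V_h$. The spaces $U_h$, $\Gamma_h$, $P_h$ for displacement, rotation and pressure are macrocellwise constant. On the boundary, a jump $[\![\cdot]\!]$ is the trace.

We write $\eta\wedge x=\eta x^\perp=\eta(-x_2,x_1)$ in 2D and $\eta\wedge x=\eta\times x$ in 3D. The asymmetry is the linear map with $\operatorname{as}(\phi\otimes x)\cdot\eta=\phi\cdot(\eta\wedge x)$. Set
$$
b(\tau,v)=\sum_F(\tau n,[\![v]\!])_F,\qquad c(\tau,\eta)=(\operatorname{as}\tau,\eta),\qquad j(\eta,\xi)=\sum_{e\not\subset\partial\Omega}h_e([\![\eta]\!],[\![\xi]\!])_e,
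$$
and use $b$ also on $V_h\times P_h$. One backward Euler step of [13] seeks $(\sigma_h,u_h,\gamma_h,\hat{\mathbf z}_h,p_h)$ such that
$$
\begin{aligned}
(\mathcal A(\sigma_h+\alpha_Bp_hI),\tau)+b(\tau,u_h)+c(\tau,\gamma_h)&=0,\\
-b(\sigma_h,v)&=(f,v),\\
c(\sigma_h,\eta)-\delta\mu\,j(\gamma_h,\eta)&=0,\\
((\Delta tK)^{-1}\hat{\mathbf z}_h,\xi)-b(\xi,p_h)&=0,\\
\alpha_B(\mathcal A(\sigma_h+\alpha_Bp_hI),wI)+c_0(p_h,w)+b(\hat{\mathbf z}_h,w)&=(\tilde f_p,w)
\end{aligned}\tag{2.1}
$$
for all $(\tau,v,\eta,\xi,w)\in\Sigma_h\times U_h\times\Gamma_h\times V_h\times P_h$. The datum $\tilde f_p$ collects the source and the previous step. We allow every $\delta\ge0$.

### 2.2. The discrete Korn inequality

Let $\|\cdot\|$ be the $L^2(\Omega)$ norm, and define
$$
\|v\|_{1,h}^2=\sum_Fh_F^{-1}\|[\![v]\!]\|_F^2,\qquad |\eta|_{\gamma,h}^2=j(\eta,\eta),\qquad \mathcal S(v,\eta)=\sup_{0\ne\tau\in\Sigma_h}\frac{b(\tau,v)+c(\tau,\eta)}{\|\tau\|}.
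$$

**Lemma 2.2.** Put $\phi_{M,F}=\int_F\tau n_M$. There are vectors $\mathbf d_{M,F}=x_e-x_M+O(h^2)$ for $F\subset e$, with no error term in 3D, such that
$$
\int_M\tau=\sum_{F\subset\partial M}\phi_{M,F}\otimes\mathbf d_{M,F}\qquad\forall\tau\in\Sigma_h.\tag{2.2}
$$
If $g_F$ is the jump of $v_M+\eta_M\wedge\mathbf d_{M,F}$ across $F$, then $\mathcal S(v,\eta)^2\simeq h^{d-2}\sum_F|g_F|^2$.

*Proof.* On a 2D subcell $E$ with edge vectors $\mathbf a,\mathbf b$ and corresponding half-edge fluxes $\phi_a,\phi_b$, we have
$$\tau=-2|\mathbf a\times\mathbf b|^{-1}(\phi_a\otimes\mathbf b+\phi_b\otimes\mathbf a).$$
Since $|E|=\frac14|\mathbf a\times\mathbf b|+O(h^3)$, the vector paired with $\phi_a$ in $\int_E\tau$ is $-\mathbf b/2+O(h^2)$. On a cuboid, (2.2) holds column by column.

Hence $b(\tau,v)+c(\tau,\eta)=\sum_F\phi_F\cdot g_F$. The fluxes $\phi_F$ are the degrees of freedom of $\Sigma_h$, and $\|\tau\|^2\simeq h^{2-d}\sum_F|\phi_F|^2$. ∎

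**Theorem 2.3 (Korn inequality).** Under Assumption 2.1, for $h\le h_0$ and all $(v,\eta)\in U_h\times\Gamma_h$,
$$
\|v\|_{1,h}+h\|\eta\|\lesssim\mathcal S(v,\eta).\tag{2.3}
$$
Moreover, for all $\delta\ge0$,
$$
\|v\|_{1,h}^2+(h^2+\min\{\delta,1\})\|\eta\|^2\lesssim\mathcal S(v,\eta)^2+\delta|\eta|_{\gamma,h}^2.\tag{2.4}
$$

The case $\delta=1$ of (2.4) is [13, Lemma 2.2]. The proof occupies the next three subsections. We take $d=2$ until its last step.

### 2.3. Estimates at a vertex

**Stars.** We first complete the edge stars at the boundary. On each side $S$ of $\Omega$, define an affine vector field $\nu_S$ by its end values:

- at a convex corner, $\nu_S$ is $h$ times the outer unit normal $n_S$;
- at a reentrant corner, $\nu_S$ is the mesh edge vector leaving that corner along the other side.

Then $|\nu_S|\simeq\nu_S\cdot n_S\simeq h$, and $\nu_S$ changes by $O(h^2)$ along a mesh edge. At every boundary vertex $y$ other than a reentrant corner, add a *ghost edge* $\nu_S(y)$ for each side $S\ni y$. For small $h$, every boundary edge has an endpoint with a ghost edge.

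Number the edge vectors at a vertex $y$, ghosts included, counterclockwise as $ha_1,\dots,ha_n$, with indices modulo $n$. Let $\theta_i$ be the angle from $a_i$ to $a_{i+1}$. After decreasing $\theta_0$, all $\theta_i$ lie in $[\theta_0,\pi-\theta_0]$, so $3\le n\le2\pi/\theta_0$. For every mesh edge, its neighbors on a given side in the stars of its two endpoints differ by $O(h^2)$.

Define the *kink* of the $i$th edge at $y$ and three determinants:
$$
k_i=\pi-\theta_{i-1}-\theta_i,\qquad J_i=a_i\times a_{i+1},\qquad W_i=J_{i-1}+J_i,\qquad X_i=a_{i-1}\times a_{i+1}.
$$
Then $J_i\simeq1$ and $X_i=|a_{i-1}||a_{i+1}|\sin k_i$. Thus $X_i$ has the sign and the order of $k_i$. The linear relation between three plane vectors reads
$$
\frac{a_{i+1}}{J_i}+\frac{a_{i-1}}{J_{i-1}}=\frac{X_i\,a_i}{J_{i-1}J_i}.\tag{2.5}
$$
Set $\kappa_y=\max_i|k_i|$ if $n=4$, and $\kappa_y=1$ otherwise.

**Amplitudes.** Fix $(v,\eta)$. Let $v_i,\eta_i$ be the values in the sector between $a_i$ and $a_{i+1}$, taken as zero outside $\Omega$. Put
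$$
t_i=h(\eta_i-\eta_{i-1}),\qquad \omega_i=\frac{|a_{i-1}||a_{i+1}|}{(|a_{i-1}|+|a_{i+1}|)^2}\,(W_i+|X_i|)\simeq1 .
$$
The weights of a mesh edge $e$ at its two endpoints differ by $O(h)$. Choose one endpoint and set $z_e=\omega_i|t_i|$. On ghost edges, set $z_e=0$.

At a vertex $y$ we write $z_i$ for these amplitudes and put $Z_y=\max_iz_i\simeq\max_i|t_i|$. Then $z_i=\omega_i|t_i|+O(hZ_y)$.

Let $\bar\eta_y=\sum_iJ_i\eta_i/\sum_iJ_i$ at interior vertices and $\bar\eta_y=0$ on the boundary. In both cases $h|\eta_i-\bar\eta_y|\lesssim Z_y$. Finally, set
$$
r_y=h^2|\bar\eta_y|+\sum_{F\ni y}|g_F|,\qquad s_y=r_y+hZ_y,\qquad q_y=s_y+\kappa_yZ_y .
$$

Lemma 2.2, applied to the half-edge along $a_i$, gives
$$
v_i-v_{i-1}=\tfrac h2(\eta_ia_{i+1}-\eta_{i-1}a_{i-1})^\perp+O(s_y).\tag{2.6}
$$
This is trivially true for ghost edges. Summing over $i$ eliminates the displacement, and we obtain
$$
\sum_it_i=0,\qquad\Big|\sum_it_ia_i\Big|\lesssim s_y.\tag{2.7}
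$$

**Lemma 2.4.** There are constants $c,C,k_*>0$ with the following properties.

(a) If $n=3$, then $Z_y\lesssim r_y$.

(b) If $n=4$ and $k_i\ge0$, then $Z_y\lesssim z_i+r_y$ and $z_{i+2}\le(1-ck_i)z_i+Cs_y$, with $ck_i\le\frac12$.

(c) If $n\ge5$, some index $j$ satisfies $Z_y\lesssim z_j+r_y$ and $k_j\ge k_*+\max_i(-k_i)_+$.

(d) If $n=4$, put $t_i^*=(-1)^i(J_i^{-1}+J_{i-1}^{-1})$. There is a number $\psi$ with $|\psi|\lesssim Z_y$ and $|t_i-\psi t_i^*|\lesssim q_y$ for all $i$.

(e) At every vertex, $Z_y-z_i\lesssim q_y$ for all $i$.

*Proof.* The affine function $\ell_i(x)=(x-a_{i-1})\times(a_{i+1}-a_{i-1})$ vanishes at $a_{i\pm1}$, and $\ell_i(a_i)=W_i-X_i$. Choose $k_*\le\theta_0/2$ so small that $k_i\le k_*$ implies $W_i-X_i\gtrsim1$. For such $i$, the triangle $a_{i-1},a_i,a_{i+1}$ is uniformly nondegenerate. The three scalar equations (2.7) therefore determine $t_{i-1},t_i,t_{i+1}$ stably from the other $t_j$. Absorbing $hZ_y$ gives
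$$
k_i\le k_*\quad\Longrightarrow\quad Z_y\lesssim r_y+\max_{j\notin\{i-1,i,i+1\}}z_j.\tag{2.8}
$$

(a) For $n=3$ all kinks are negative, and the maximum in (2.8) is empty.

(b) For $n=4$ we have $k_{i+2}=-k_i$. The first bound is therefore (2.8) at the index $i+2$. Also $X_{i+2}=-X_i\le0$ and $\ell_i(a_{i+2})=-(W_{i+2}+X_i)$. By (2.7), $|\sum_j\ell_i(a_j)t_j|\lesssim s_y$, so
$$
(W_{i+2}+X_i)|t_{i+2}|\le|W_i-X_i|\,|t_i|+Cs_y .
$$
The length factors in $\omega_i$ and $\omega_{i+2}$ coincide. Hence
$$
z_{i+2}\le\frac{|W_i-X_i|}{W_i+X_i}\,z_i+Cs_y ,
$$
and the fraction equals $1-2\min\{W_i,X_i\}/(W_i+X_i)\le1-ck_i$.

(c) If all $k_i\ge k_*$, choose $j$ with $z_j=Z_y$. Otherwise let $i$ minimize $k_i$, and let $j$ attain the maximum in (2.8). The four angles adjacent to $a_i$ or $a_j$ are distinct, and at least one more angle exists. Thus $k_i+k_j\ge\theta_0$, which gives the bound on $k_j$.

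(d) The numbers $t_i^*$ sum to zero, and (2.5) gives $|\sum_it_i^*a_i|\lesssim\kappa_y$. Choose $j$ with $k_j\ge0$ and put $\psi=t_j/t_j^*$. Then $t-\psi t^*$ satisfies (2.7) with $q_y$ in place of $s_y$, and its $j$th entry vanishes. Since $k_{j+2}\le0$, its other three entries are $O(q_y)$.

(e) This is trivial for $n\ne4$, since then $q_y\ge Z_y$. For $n=4$, the relation $\theta_i=\pi-\theta_{i-1}-k_i$ gives $J_i/J_{i-1}=|a_{i+1}|/|a_{i-1}|+O(|k_i|)$. Hence $\omega_i|t_i^*|=1+O(|k_i|)$, and (d) yields $z_i=|\psi|+O(q_y)$. ∎

Parts (b) and (c) say that the amplitude is larger on the edges with positive kink. The next subsection shows that the two kinks of an edge nearly cancel, so this imbalance cannot be large.

### 2.4. Summation over the mesh

**Lemma 2.5.** For every $\epsilon>0$, with a constant independent of $\epsilon$,
$$
\sum_y\frac{q_y^2}{\epsilon^2+Z_y^2}\lesssim\sum_y\frac{h^2Z_y^2}{\epsilon^2+Z_y^2}+\frac1{\epsilon^2}\sum_y(r_y^2+hq_y^2).\tag{2.9}
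$$

*Proof.* For a constant $\Lambda$ fixed below, set
$$
G(z)=\log(1+z^2/\epsilon^2),\qquad B_y=\frac{Z_y^2}{\epsilon^2+Z_y^2},\qquad D_y=\sum_i\sinh(\Lambda k_i)\,G(z_i).
$$
Note that $B_y\le G(Z_y)\le Z_y^2/\epsilon^2$.

*Step 1: a lower bound at each vertex.* We claim that
$$
D_y\ge c\kappa_y^2B_y-C(h^2B_y+r_y^2/\epsilon^2).\tag{2.10}
$$
If $Z_y\le C_1r_y$, then $|D_y|+\kappa_y^2B_y\lesssim r_y^2/\epsilon^2$, and (2.10) holds. Take $C_1$ large, independently of $\Lambda$, and suppose $Z_y>C_1r_y$. Then $n\ge4$, and the amplitudes $z_i$ and $z_j$ singled out in Lemma 2.4(b) and (c) are at least $c_1Z_y$, with $0<c_1\le1$.

Let $n\ge5$. Concavity of $G$ as a function of $z^2$ gives $G(z_j)\ge c_1^2G(Z_y)$. By Lemma 2.4(c), every negative coefficient in $D_y$ has modulus at most $e^{-\Lambda k_*}\sinh(\Lambda k_j)$. Thus
$$
D_y\ge(c_1^2-ne^{-\Lambda k_*})\sinh(\Lambda k_j)\,G(Z_y).
$$
Fix $\Lambda$ so that the bracket is at least $c_1^2/2$ for all admissible $n$. Then $D_y\gtrsim B_y$.

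Let $n=4$, and consider a pair of opposite edges with $k_i\ge0$. Both $z_i$ and $\hat z=(1-ck_i)z_i+Cs_y$ are comparable to $Z_y$. Between them, $G'\simeq B_y/Z_y$. Since $z_{i+2}\le\hat z$, the mean value theorem and Young's inequality give
$$
\sinh(\Lambda k_i)\big(G(z_i)-G(z_{i+2})\big)\ge B_y\Big(ck_i^2-Ck_i\frac{s_y}{Z_y}\Big)\ge B_y\Big(\frac c2k_i^2-C'\frac{s_y^2}{Z_y^2}\Big).
$$
Adding the two pairs proves (2.10).

*Step 2: an upper bound for the sum.* Let $o_y=\max_{i,j}|G(z_i)-G(z_j)|$. Lemma 2.4(e), Taylor's formula at $Z_y$, and $|G''|\le2/\epsilon^2$ give
$$
o_y\lesssim\frac{Z_yq_y}{\epsilon^2+Z_y^2}+\frac{q_y^2}{\epsilon^2}.\tag{2.11}
$$

Consider a mesh edge $e$ with endpoints $y,y'$ and kinks $k,k'$ there. For each side of $e$, let $\vartheta_e^\pm$ be $\pi$ minus the two angles adjacent to $e$ on that side. Then $\vartheta_e^\pm=O(h)$ and $k+k'=\vartheta_e^++\vartheta_e^-$. Since $\sinh$ is odd,
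$$
\sinh(\Lambda k)+\sinh(\Lambda k')=\Lambda(\vartheta_e^++\vartheta_e^-)+O\big(h(\kappa_y^2+h^2)\big).
$$
After multiplication by $G(z_e)\le Z_y^2/\epsilon^2$, the remainder is $O(hq_y^2/\epsilon^2)$.

We group the terms $\vartheta_e^\pm G(z_e)$ by cells. The angles of a quadrilateral sum to $2\pi$, so two opposite edges $e,e'$ of a cell carry opposite values of $\vartheta$. Together they contribute $O(h)\,|G(z_e)-G(z_{e'})|$. Passing through a third edge of the cell bounds this by $Ch$ times the sum of $o_y$ over the vertices of the cell.

The exterior side of a boundary edge contributes $O(h)\,G(z_e)$. Here $G(z_e)\le o_y$ at an endpoint with a ghost edge. Ghost edges themselves contribute nothing. Altogether,
$$
\sum_yD_y\lesssim\sum_y\big(ho_y+hq_y^2/\epsilon^2\big).
$$

Combining this with (2.10) and (2.11), we bound the left side of (2.9) by a multiple of its right side plus $C\sum_yhZ_yq_y/(\epsilon^2+Z_y^2)$. Young's inequality absorbs the last sum. ∎

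**Proposition 2.6.** For $h\le h_0$, we have $\sum_yq_y^2\lesssim\sum_yr_y^2$.

*Proof.* Multiply (2.9) by $\epsilon^2$, let $\epsilon\to\infty$, and absorb $hq_y^2$. This gives
$$
\sum_yq_y^2\lesssim\sum_y(h^2Z_y^2+r_y^2).
$$
It remains to show that $\sum_yh^2Z_y^2\lesssim\sum_yr_y^2$.

Suppose this fails for every $h_0$. Then there is a sequence of admissible meshes and fields with
$$
h\to0,\qquad\sum_yh^2Z_y^2=1,\qquad\sum_yr_y^2\to0 .
$$
Along it, $\sum_yq_y^2\lesssim1$. There are $O(h^{-2})$ vertices, so (2.9) yields
$$
\limsup_{h\to0}\sum_y\frac{q_y^2}{\epsilon^2+Z_y^2}\le C\qquad\text{for each }\epsilon>0,\tag{2.12}
$$
with $C$ independent of $\epsilon$.

Cut each cell by a diagonal. Let $\zeta\in H_0^1(\Omega)$ be piecewise linear, with value $Z_y$ at each interior vertex. On a cell $M$, let $\hat Z$ and $\hat q$ be the maxima of $Z_y$ and $q_y$ over the vertices of $M$ and their neighbors.

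By Lemma 2.4(e), $|Z_y-Z_{y'}|\lesssim q_y+q_{y'}$ for neighbors, and $Z_y\lesssim q_y$ at a vertex with a ghost edge. Every boundary vertex has a ghost edge or is adjacent to a vertex that has one. Hence
$$
h|\nabla\zeta|+|\zeta-\hat Z|\lesssim\hat q .
$$
It follows that $\|\nabla\zeta\|\lesssim1$ and $\|\zeta-\hat Z\|\lesssim h$, while $\|\hat Z\|\simeq1$. Along a subsequence, $\zeta\rightharpoonup\zeta_*$ in $H_0^1$, and $\hat Z\to\zeta_*$ in $L^2$ and almost everywhere. The limit satisfies $\zeta_*\ge0$ and $\zeta_*\ne0$.

The integral of $|\nabla\zeta|^2/(\epsilon^2+\hat Z^2)$ is bounded by a multiple of the sum in (2.12). For fixed $\epsilon$, the factor $(\epsilon^2+\hat Z^2)^{-1/2}$ is bounded and converges almost everywhere. Its product with $\nabla\zeta$ therefore converges weakly in $L^2$, and
$$
\|\nabla\operatorname{arsinh}(\zeta_*/\epsilon)\|^2=\int_\Omega\frac{|\nabla\zeta_*|^2}{\epsilon^2+\zeta_*^2}\le C .
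$$
By Poincaré's inequality, $\operatorname{arsinh}(\zeta_*/\epsilon)$ stays bounded in $L^2$ as $\epsilon\to0$. This forces $\zeta_*=0$, a contradiction. ∎

### 2.5. Proof of the Korn inequality

*Proof of Theorem 2.3.* Let $\tilde q_y$ be the maximum of $q$ over $y$ and its neighbors.

*Step 1: the displacement is locally almost rigid.* We claim that
$$
v_i-v_{i-1}=\tfrac h2\,\bar\eta_y\,(a_{i+1}-a_{i-1})^\perp+O(\tilde q_y).\tag{2.13}
$$
If $y$ is on the boundary or $n\ne4$, then $Z_y\lesssim\tilde q_y$, and (2.13) follows from (2.6).

Otherwise, the $J$-weighted mean of $(-1)^i/J_i$ is zero, so Lemma 2.4(d) gives
$$
h(\eta_i-\bar\eta_y)=(-1)^i\psi/J_i+O(q_y).
$$
Insert this into (2.6). By (2.5), the terms containing $\psi$ add up to $O(|\psi X_i|)=O(\kappa_yZ_y)$. This proves (2.13).

The cell in the $i$th sector has $x_M=y+\frac h2(a_i+a_{i+1})+O(h^2)$, and $h^2|\bar\eta_y|\le r_y$. Hence there is a rigid motion $R_y$ with rotation $\bar\eta_y$ such that
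$$
|v_M-R_y(x_M)|\lesssim\tilde q_y\qquad\text{for all }M\ni y .
$$
At boundary vertices we take $R_y=0$.

*Step 2: a conforming comparison field.* Let $y,y'$ be the endpoints of an interior edge. The rigid motion $R_y-R_{y'}$ is $O(\tilde q_y+\tilde q_{y'})$ at the two adjacent cell centers, whose distance is comparable to $h$. It therefore satisfies the same bound within distance $O(h)$ of the edge. For a boundary edge it vanishes.

Let $\tilde v\in H_0^1(\Omega)^2$ be piecewise linear with $\tilde v(y)=R_y(y)$. On a triangle containing $y$, the quantity $h|\nabla(\tilde v-R_y)|$ is bounded by a multiple of the sum of $\tilde q$ over the vertices of the cell. Thus $\|\varepsilon(\tilde v)\|^2\lesssim\sum_yq_y^2$. Korn's inequality in $H_0^1$ and Proposition 2.6 now give
$$
\sum_yh^2\bar\eta_y^2\lesssim\sum_yq_y^2\lesssim\sum_F|g_F|^2+h^2\sum_yh^2\bar\eta_y^2 .
$$
For small $h$ the last term is absorbed, so
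$$
\sum_y(h^2\bar\eta_y^2+q_y^2)\lesssim\mathcal S(v,\eta)^2.\tag{2.14}
$$

*Step 3: conclusion in 2D.* Equations (2.13) and (2.14) bound $\|v\|_{1,h}$. For the rotation,
$$
\|\eta\|^2\lesssim\sum_y(h^2\bar\eta_y^2+Z_y^2),\qquad hZ_y\le q_y,\qquad\sum_yZ_y^2\lesssim|\eta|_{\gamma,h}^2+\sum_yq_y^2 .
$$
The first two relations complete (2.3). The first and third give $\|\eta\|^2\lesssim\mathcal S(v,\eta)^2+|\eta|_{\gamma,h}^2$, and (2.4) follows.

*Step 4: three dimensions.* For all but finitely many $x_3$, the horizontal section of $\Omega$ is a finite union of Lipschitz polygons, meshed by rectangles. These polygons come from a finite list depending only on $\Omega$.

On a vertical face, $\mathbf d_{M,F}$ is horizontal. Hence the first two components of $g_F$ form the planar jump vector of $((v_1,v_2),\eta_3)$. Apply the 2D result on each section and integrate over $x_3$. This bounds $\eta_3$, and the jumps of $v_1,v_2$ across vertical faces. The three choices of slicing direction cover all components and all faces. ∎

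The proof uses only that $\mathbf d_{M,F}=x_e-x_M+O(h^2)$. It therefore has a consequence for nonconforming elements, such as the rotated $Q_1$ element with mean-value degrees of freedom. Let $\Pi_0$ denote macrocell averaging.

**Corollary 2.7.** Under the hypotheses of Theorem 2.3, let $w$ be a macrocellwise $H^1$ vector field with $\int_e[\![w]\!]=0$ on every macrofacet, including those on $\partial\Omega$. Then, with cellwise derivatives,
$$
\|\Pi_0w\|_{1,h}+\|w\|+h\|\nabla_hw\|\lesssim\|\varepsilon_h(w)\|.
$$

*Proof.* Take $x_M$ to be the centroid, which is an admissible choice, and put $\mathbf d_{M,F}=x_e-x_M$. Let $v_M+\eta_M\wedge(x-x_M)$ be the $L^2(M)$ projection of $w$ onto rigid motions. Then $v=\Pi_0w$.

The local Korn and trace inequalities give $h^{d-2}\sum_F|g_F|^2\lesssim\|\varepsilon_h(w)\|^2$ and $\|\nabla_hw\|\lesssim\|\eta\|+\|\varepsilon_h(w)\|$. Now apply (2.3), the discrete Poincaré inequality $\|v\|\lesssim\|v\|_{1,h}$, and $\|w-v\|\lesssim h\|\nabla_hw\|$. ∎

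## 3. Block preconditioners and spectral analysis

### 3.1. Mechanical block equivalence

Eliminating $\sigma_h$ and $\hat{\mathbf z}_h$ from (2.1) gives the matrix [13, (2.12)]
$$
\mathcal A_{\rm red}=\begin{bmatrix}-\mathsf K_m&-\mathsf L\\-\mathsf L^\top&\mathsf T_p\end{bmatrix}.
$$
Let $\rho_u,\rho_\gamma\in\Sigma_h$ represent $b(\cdot,v)$ and $c(\cdot,\eta)$ in the inner product $(\mathcal A\cdot,\cdot)$, whose norm is $\|\cdot\|_{\mathcal A}$. The mechanics block $\mathsf K_m$ and its block diagonal $\mathsf D_m=\operatorname{diag}(\mathsf K_{uu},\mathsf K_{\gamma\gamma})$ have the quadratic forms
$$
\|\rho_u+\rho_\gamma\|_{\mathcal A}^2+\delta\mu|\eta|_{\gamma,h}^2\qquad\text{and}\qquad\|\rho_u\|_{\mathcal A}^2+\|\rho_\gamma\|_{\mathcal A}^2+\delta\mu|\eta|_{\gamma,h}^2,
$$
respectively.

In [13], $\rho_\gamma$ is estimated through $\|\eta\|$, which is not uniformly controlled when $\delta=0$. The following sharper bound avoids this norm.

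**Lemma 3.1.** We have $2\mu\,\mathcal S(v,\eta)^2\le\|\rho_u+\rho_\gamma\|_{\mathcal A}^2$ and $\|\rho_\gamma\|_{\mathcal A}^2\simeq\mu\,\mathcal S(0,\eta)^2$.

*Proof.* The lower bounds follow from $2\mu\|\tau\|_{\mathcal A}^2\le\|\tau\|^2$.

For the upper bound, put $\tau=\rho_\gamma$. Across an interior primal subfacet, $[\![\tau]\!]n=0$ gives $|[\![\operatorname{tr}\tau]\!]|=d\,|[\![\tau^D]\!]n|$. The subcells around a vertex are connected through such subfacets. On their union, let $\chi$ be the value of $\operatorname{tr}\tau/d$ on one of them. Then $\chi I\in\Sigma_h$ and $\|\tau-\chi I\|\lesssim\|\tau^D\|$. Since $\operatorname{as}(\chi I)=0$,
$$
\|\tau\|_{\mathcal A}^2=c(\tau-\chi I,\eta)\lesssim\mathcal S(0,\eta)\,\|\tau^D\|\le\sqrt{2\mu}\,\mathcal S(0,\eta)\,\|\tau\|_{\mathcal A}.\qquad∎
$$

**Theorem 3.2.** Under Assumption 2.1 and for $h\le h_0$, there is $c_m\in(0,\frac12]$, independent of $h,\lambda,\mu$ and $\delta\in[0,\infty)$, such that
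$$
0\prec c_m\mathsf D_m\preceq\mathsf K_m\preceq2\mathsf D_m .
$$

*Proof.* The upper bound is the triangle inequality, and $\mathsf K_m\succ0$ follows from Lemma 3.1 and (2.3). Since $\mathcal S(v,0)\lesssim\|v\|_{1,h}$, estimate (2.3) also gives
$$
\mathcal S(0,\eta)\le\mathcal S(v,\eta)+C\|v\|_{1,h}\lesssim\mathcal S(v,\eta).\tag{3.1}
$$
By Lemma 3.1, $\|\rho_\gamma\|_{\mathcal A}\lesssim\|\rho_u+\rho_\gamma\|_{\mathcal A}$. The same bound then holds for $\|\rho_u\|_{\mathcal A}$. The penalty term is common to both forms. ∎

**Corollary 3.3.** Under the same hypotheses, (2.1) is uniquely solvable for every $\delta\ge0$. Put
$$
\mathsf P_{\rm sc}=\mathsf T_p+\mathsf L^\top\mathsf D_m^{-1}\mathsf L,\qquad \mathcal P_{\rm bd}=\operatorname{diag}(\mathsf D_m,\mathsf P_{\rm sc}),\qquad \mathcal P_{\rm lt}=\begin{bmatrix}-\mathsf D_m&0\\-\mathsf L^\top&\mathsf P_{\rm sc}\end{bmatrix},
$$
and $\varphi=(1+\sqrt5)/2$. The eigenvalues of $\mathcal P_{\rm bd}^{-1}\mathcal A_{\rm red}$ have moduli in $[c_m/\varphi,\varphi/c_m]$. In the $\mathcal P_{\rm bd}$ inner product, $\mathcal P_{\rm lt}^{-1}\mathcal A_{\rm red}$ has norm at most $3$, and its Rayleigh quotients are at least $(1-1/\sqrt2)c_m$.

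*Proof.* The block $\mathsf T_p$ dominates the Darcy Schur complement [13, §2.3]. The latter is positive definite, because $b(\cdot,w)=0$ forces all jumps and boundary values of $w$ to vanish. Together with $\mathsf K_m\succ0$, this makes $\mathcal A_{\rm red}$ nonsingular.

The two sets of bounds are [13, Corollary 3.11 and Theorem 3.14] with $C_m=2$. Their proofs are algebraic. They use only nonsingularity, $\mathsf T_p\succeq0$, and $c_m\mathsf D_m\preceq\mathsf K_m\preceq2\mathsf D_m$. ∎

For the same reason, the estimates for the uncoupled preconditioners [13, Theorem 3.6] hold for all $\delta\ge0$, under the same pressure-control condition.

### 3.2. The rotation block and the inf–sup constant

One practical ingredient of [13] has to change when $\delta$ is small: the mass matrix no longer approximates $\mathsf K_{\gamma\gamma}$ uniformly on every mesh.

Put $m_M=|M|\eta_M$. Let $m^\pm$ be its values on the two sides of a macrofacet, with $m^-=0$ on the boundary. In 2D, let $\kappa_M$ be the largest kink modulus of an interior edge of $M$ at either endpoint. In 3D, let $\kappa_M=0$. Define
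$$
(\mathsf N_\delta\eta,\eta)=h^{-d}\sum_e|(m^++m^-)\wedge n_e|^2+\sum_M(\kappa_M^2+h^2+\delta)\|\eta\|_M^2,
$$
$$
\beta_h(\delta)^2=\inf_{(v,\eta)\ne0}\frac{\mathcal S(v,\eta)^2+\delta|\eta|_{\gamma,h}^2}{\|v\|_{1,h}^2+\|\eta\|^2}.
$$

**Theorem 3.4.** Under Assumption 2.1, for $h\le h_0$ and $0\le\delta\le1$,
$$
\mathsf K_{\gamma\gamma}\simeq\mu\mathsf N_\delta,\qquad\beta_h(\delta)^2\simeq\min_{\eta\ne0}\frac{(\mathsf N_\delta\eta,\eta)}{\|\eta\|^2}.
$$
In particular, the following hold.

(a) On uniform square or cubic grids, $\beta_h(\delta)^2\simeq h^2+\delta$.

(b) In 2D, suppose that every cell is joined by a chain of at most $L$ adjacent cells to a cell with $\kappa_M\ge\kappa_0>0$. Then $\beta_h(0)\ge c(L,\kappa_0)>0$.

*Proof.* Take $v=0$. On an interior half-edge in 2D, put $\tilde m_i=J_i\eta_i$. By (2.5),
$$
\eta_ia_{i+1}-\eta_{i-1}a_{i-1}=\frac{\tilde m_i+\tilde m_{i-1}}{J_i}\,a_{i+1}-\frac{X_i\tilde m_{i-1}}{J_{i-1}J_i}\,a_i .
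$$
The squared length of this vector is comparable to $(\tilde m_i+\tilde m_{i-1})^2+k_i^2(\eta_i^2+\eta_{i-1}^2)$. Also, the cell in the $i$th sector has area $h^2J_i(1+O(h))$. On a boundary half-edge, $|g_F|\simeq|m^+|/h$. In 3D, $g_F=(m^++m^-)\times n_e/(2|e|)$ exactly. Summation gives
$$
\mathcal S(0,\eta)^2+h^2\|\eta\|^2\simeq(\mathsf N_0\eta,\eta).
$$
By (2.4) and the inverse estimate $|\eta|_{\gamma,h}\lesssim\|\eta\|$,
$$
\mathcal S(0,\eta)^2+\delta|\eta|_{\gamma,h}^2\simeq(\mathsf N_\delta\eta,\eta).
$$
Lemma 3.1 now gives the first equivalence.

By (2.3) and (3.1), the numerator of $\beta_h(\delta)^2$ is comparable to $\|v\|_{1,h}^2+(\mathsf N_\delta\eta,\eta)$. Since $(\mathsf N_\delta\eta,\eta)\lesssim\|\eta\|^2$, the second equivalence follows.

For (a), the lower bound is immediate. For the upper bound, take $\eta$ to be the checkerboard sign times a fixed smooth, compactly supported function. For (b), use $\big||m^+|-|m^-|\big|\le|m^++m^-|$ along the chains. ∎

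Part (b) covers herringbone meshes. It also covers meshes in which interior vertices of degree other than four occur within a bounded number of cells everywhere, because $\sum_ik_i=(n-4)\pi$.

In the variables $m_M$, the matrix $\mathsf N_\delta$ is diagonally dominant. On a logically rectangular 2D mesh, a checkerboard change of sign turns it into a five-point reaction–diffusion matrix. In 3D it splits into such matrices, one for each rotation component and layer of cells.

## 4. Accuracy with and without the penalty

We now consider elasticity alone, that is, the first three equations of (2.1) with $\alpha_B=0$. The moduli are constant on each of finitely many subdomains resolved by the mesh. The penalty $\delta\mu j$ is replaced by the form $s$ in which each facet carries the mean of the two adjacent values of $\mu$. The estimate (2.3) does not involve the material, so the problem remains well posed.

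Assume that $u\in H_0^1(\Omega)^d$ is $W^{3,\infty}$ on each subdomain and that $f\in L^2(\Omega)^d$. Let $\gamma=\frac12\operatorname{curl}u$, and let $u_I,\gamma_I$ be the values of $u,\gamma$ at the points $x_M$. In this section, constants may also depend on $u$ and on the moduli, but not on $h$ or $\delta$.

**Theorem 4.1.** Under Assumption 2.1, for $h\le h_0$ and $0\le\delta\le1$,
$$
\|\sigma-\sigma_h\|+\|u_I-u_h\|_{1,h}\lesssim h+\sqrt\delta\,|\gamma_I|_{\gamma,h}.
$$
The right side is $O(h)$ if $\delta=0$ or if $\gamma$ is continuous. In general it is $O(h+\sqrt{\delta h})$.

*Proof.* Let $\sigma_I\in\Sigma_h$ have the same flux as $\sigma$ through every primal subfacet. This interpolation reproduces constants, so $\|\sigma-\sigma_I\|\lesssim h$. Set
$$\sigma_*=\sigma_I-\sigma_h,\qquad u_*=u_I-u_h,\qquad\gamma_*=\gamma_I-\gamma_h .$$
Then $b(\sigma_*,v)=0$ for all $v\in U_h$.

By (2.2), the residual $\mathcal R(\tau)=(\mathcal A\sigma_I,\tau)+b(\tau,u_I)+c(\tau,\gamma_I)$ satisfies
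$$
\mathcal R(\tau)=\sum_M\sum_{F\subset\partial M}\phi_{M,F}\cdot\big(u(x_M)+\nabla u(x_M)\mathbf d_{M,F}\big)+O(h\|\tau\|).
$$
The bracket is $u(x_e)+O(h^2)$. The terms $u(x_e)$ cancel between neighbors and vanish on the boundary. Hence $|\mathcal R(\tau)|\lesssim h\|\tau\|$. Subtracting the first equation of (2.1) gives
$$
\mathcal S(u_*,\gamma_*)\lesssim\|\sigma_*\|+h.\tag{4.1}
$$

Since (2.3) controls only $h\|\gamma_*\|$, the symmetry condition must be consistent to second order. Apply (2.2) to $\sigma_I-\sigma(x_M)$. With $\xi_e=x_e-x_M$, Taylor's formula gives
$$
\int_M(\sigma_I-\sigma(x_M))=\sum_{e\subset\partial M}|e|\,\big((\xi_e\cdot\nabla)\sigma(x_M)\big)n_M\otimes\xi_e+O(h^{d+2}).
$$
Each summand is $O(h^{d+1})$, and it is linear in $|e|n_M$ and quadratic in $\xi_e$. Both vectors change sign between opposite facets, up to a relative error $O(h)$. The sum is therefore $O(h^{d+2})$. As $\sigma(x_M)$ is symmetric,
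$$
|c(\sigma_I,\gamma_*)|\lesssim h^2\|\gamma_*\|\lesssim h(\|\sigma_*\|+h),
$$
where the last step uses (2.3) and (4.1).

Testing the error equations with $\sigma_*$ and $\gamma_*$ yields
$$
\|\sigma_*\|_{\mathcal A}^2+s(\gamma_*,\gamma_*)=\mathcal R(\sigma_*)-c(\sigma_I,\gamma_*)+s(\gamma_I,\gamma_*).
$$
Young's inequality bounds $\|\sigma_*\|$ as claimed, and (4.1) with (2.3) bounds $u_*$. Finally, $|\gamma_I|_{\gamma,h}^2$ receives $O(h^2)$ from the interiors of the subdomains and $O(h)$ from interfaces across which $\gamma$ jumps. ∎

The loss at interfaces is real.

**Theorem 4.2.** Let $\Omega=(0,1)^2$ carry the uniform grid with $h=1/N$ and $N$ even. Let two materials meet on $\Gamma=\{x_2=\frac12\}$, and assume $\int_\Gamma[\![\gamma]\!]\ne0$. Then, for all sufficiently small $h$ and all $0\le\delta\le1$,
$$
\|\sigma-\sigma_h\|\gtrsim\delta\,h^{1/2}.
$$

*Proof.* Let $\eta$ be the indicator function of the row of cells just above $\Gamma$, so that $\|\eta\|=h^{1/2}$. Only the horizontal edges of this row enter $s(\cdot,\eta)$. A Riemann sum on $\Gamma$ gives $|s(\gamma_I,\eta)|\gtrsim\delta h$.

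The quantity $s(\gamma_*,\eta)$ is $\delta h^2$ times a fixed linear combination of the sums of $\gamma_*$ over three rows. Group the cells of each row into adjacent pairs. For each pair, $h|\gamma_*^++\gamma_*^-|=2|g_F|$, where $g_F$ is the jump vector of $(0,\gamma_*)$ on a common half-edge. The Cauchy–Schwarz inequality, (3.1) and (4.1) give
$$
|s(\gamma_*,\eta)|\lesssim\delta h^{1/2}\,\mathcal S(0,\gamma_*)\lesssim\delta h^{1/2}(\|\sigma-\sigma_h\|+h).
$$

The third equation of (2.1) and the symmetry of $\sigma$ give $s(\gamma_I,\eta)=s(\gamma_*,\eta)+c(\sigma_h-\sigma,\eta)$. Therefore
$$
\delta h\lesssim h^{1/2}\|\sigma-\sigma_h\|+\delta h^{3/2},
$$
and the last term is absorbed for small $h$. ∎

**Example 4.3 (two layers).** Let the two shear moduli differ. Choose $\phi\in C_c^\infty(\Omega)$ with $\int_\Gamma\phi\ne0$, and set $u=(\mu^{-1}(x_2-\frac12)\phi,\,0)$. The displacement is continuous across $\Gamma$, and so is the traction, which equals $(\phi,0)$. The rotation has the traces $-\phi/(2\mu)$, so Theorem 4.2 applies. The stress error is $O(h)$ for $\delta=0$. It is of exact order $h^{1/2}$ for every fixed $\delta\in(0,1]$, including the value $0.5$ that [13] uses in its homogeneous tests.

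## 5. Conclusions

For clamped bodies and fine meshes satisfying Assumption 2.1, the rotation-jump penalty is not needed for solvability, for displacement stability, or for the parameter-robust block preconditioning of the control-volume scheme. It serves to control the rotation in $L^2$. Without it, the mass matrix in the rotation solver should be replaced by $\mathsf N_0$. For elasticity with piecewise smooth solutions, the unpenalized scheme converges at first order, even in layered media where the penalized scheme converges at order one half.

The analysis has three limits.

- The constants in Theorem 2.3 come from a compactness argument, and they are not explicit.
- The error estimates of Section 4 are not claimed to be uniform in $\lambda$.
- Mixed boundary conditions are not treated. Some restriction on the boundary conditions is necessary: with tractions prescribed on the whole boundary of a square grid, the checkerboard rotation is an exact null vector at $\delta=0$.
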